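\documentclass[numbook]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\U}{U}

\begin{document}
\title{Spurious minima of the invariant subspace function on real Gra{\ss}mann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Invariant subspaces of a real $n\times n$ matrix $A$ can be computed by applying Newton's method to the function $\|(I-P)AP\|^2$ on the real Gra{\ss}mannian of rank $m$ projectors. If $A$ has distinct real eigenvalues, this function has $\binom nm$ zeros. We show that the largest possible number of its nondegenerate local minima, over all such $A$, has exact order $n^{m(m+1)}$ for fixed $m$, and is $2^{\Theta(n^2)}$ for $m=\lfloor n/2\rfloor$. The order $2^{\Theta(n^2)}$ also holds for Hamiltonian matrices on the Lagrange Gra{\ss}mannian. Each of these minima attracts every Newton algorithm in the class of Helmke, H\"uper and Trumpf. The lower bounds are worst case results, obtained with strongly nonnormal matrices.
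\keywords{Newton's method \and Gra{\ss}mann manifold \and invariant subspace \and spurious local minimum \and transfer function}
\subclass{MSC 65F15 \and MSC 49M15 \and MSC 90C26 \and MSC 14N15}
\end{abstract}

\section{Introduction}
One way to compute an invariant subspace of a matrix is to minimize a function on a Gra{\ss}mann manifold. For symmetric matrices the Rayleigh quotient serves this purpose, and its local minima are global. For a general matrix $A\in\R^{n\times n}$ the natural replacement is the squared Frobenius norm of the residual,
\begin{equation}\label{eq:f}
 f_A:\Gr_{m,n}\to\R,\qquad f_A(P)=\|(I-P)AP\|^2,
\end{equation}
where $\Gr_{m,n}$ is the manifold of orthogonal projectors of rank $m$ on $\R^n$. The zeros of $f_A$ correspond to the invariant subspaces of $A$. We call a local minimum \emph{spurious} if it is not a zero.

Newton methods for invariant subspaces have a long history, see e.g.\ \cite{demmel3,eas}. Their global behaviour for symmetric matrices is examined in \cite{asvm}. Helmke, H\"uper and Trumpf \cite{hht} introduced a class of Newton algorithms on Gra{\ss}mannians and Lagrange Gra{\ss}mannians in which the step is computed in one parametrization and carried out in another; see also Manton \cite{manton}. Their Algorithm~3 applies this scheme to \eqref{eq:f}, and they prove that it converges locally quadratically to stable invariant subspaces. One may hope to make this result global by a better choice of parametrizations, or by steering the iteration away from saddle points. Nondegenerate spurious minima obstruct both remedies, and we ask how many there can be.

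The closest earlier results known to us concern $m=1$. On \emph{complex} projective space the residual has no spurious minima, see Shen \cite{shen}. In the real case the minima correspond to those of the smallest singular value of $xI-A$ for real $x$. It has been known since Demmel's example \cite{demmel} that this singular value need not grow with the distance from the spectrum. For general $m$, minimizing $f_A$ is a matrix nearness problem of the kind treated by Riemannian methods in \cite{np}. We know of no earlier estimate for the number of local minima.

Let $\cN(m,n)$ be the largest number of nondegenerate local minima of $f_A$, over all $A$ with $n$ distinct real eigenvalues. This is the most favourable case for the algorithm: there are exactly $\binom nm$ invariant subspaces of dimension $m$, and all are stable. Since $f_A(P)=f_{A^\top}(I-P)$, it is enough to consider $1\le m\le n/2$. In this range we prove, with an absolute constant $c>0$,
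\begin{equation}\label{eq:main}
 \max\left\{\Big\lfloor\frac{n}{36m^2}\Big\rfloor^{m(m+1)},\ 2^{cm^2}\right\}
 \ \le\ \cN(m,n)\ \le\ \Big(\frac{11n}{m}\Big)^{m(m+1)} .
\end{equation}
For fixed $m$ there can thus be of the order of $n^{m(m+1)}$ minima, against $O(n^m)$ solutions, and the exponent is exact. For $m=\lfloor n/2\rfloor$ there can be $2^{\Theta(n^2)}$ minima, against fewer than $2^n$ solutions. Their number is then exponential in the dimension of the Gra{\ss}mannian.

Section~\ref{sec:f} collects the local properties of $f_A$ and proves the upper bound. Section~\ref{sec:transfer} contains the main tool. It allows us to replace the resolvent of $A$ by any rational matrix function with real poles, at a cost in dimension given by its size and McMillan degree. In Section~\ref{sec:fixed} we use this freedom to create of the order of $n^2$ independent choices for each basis vector of the subspace and for each pair of basis vectors. In Section~\ref{sec:large} we use it to turn the real solutions of an enumerative problem into local minima. Section~\ref{sec:newton} draws the consequences for Newton's method.

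\section{The invariant subspace function}\label{sec:f}
Throughout, $\langle X,Y\rangle=\tr(X^\top Y)$, and $\|\cdot\|$ is the associated norm.

\subsection{Gradient and Hessian}
Fix $P\in\Gr_{m,n}$ and partition $A$ into blocks $A_{ij}$ according to $\R^n=\im P\oplus\ker P$. The subspaces near $\im P$ are the graphs of matrices $K\in\R^{(n-m)\times m}$. In these coordinates $f_A$ equals
\[
 \big\|(I+KK^\top)^{-1/2}(A_{21}+A_{22}K-KA_{11}-KA_{12}K)(I+K^\top K)^{-1/2}\big\|^2 .
\]
Hence $P$ is critical if and only if
\begin{equation}\label{eq:crit}
 A_{22}^\top A_{21}-A_{21}A_{11}^\top=0,
\end{equation}
and the second order term of the expansion is
\begin{equation}\label{eq:hess}
 \cQ(K)=\|A_{22}K-KA_{11}\|^2-2\langle A_{21},KA_{12}K\rangle-\|K^\top A_{21}\|^2-\|A_{21}K^\top\|^2 .
\end{equation}
If $A$ has distinct eigenvalues, every zero of $f_A$ is therefore a nondegenerate minimum. If $A$ is symmetric, then $\cQ(A_{21})=-4\|A_{21}^\top A_{21}\|^2$ at each critical point, so there are no spurious minima. A real spectrum alone does not have this effect.

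\begin{example}\label{ex}
The matrix
\[
 A=\begin{bmatrix}0&-74&-33\\1&0&0\\0&30&15\end{bmatrix}
\]
has the eigenvalues $4,5,6$. The projector $P=\diag(1,0,0)$ satisfies \eqref{eq:crit} and $f_A(P)=1$. The form $\cQ(K)=1046K_1^2+966K_1K_2+224K_2^2$ is positive definite.
\end{example}

\begin{lemma}\label{lem:sum}
Let $P'$ and $P''$ be nondegenerate local minima of $f_{A'}$ and $f_{A''}$; the projectors $0$ and $I$ are allowed. For large $t$, the projector $P'\oplus P''$ is a nondegenerate local minimum for $(A'+tI)\oplus(A''-tI)$. In particular,
\begin{equation}\label{eq:mono}
 \cN(m,n+1)\ge\cN(m,n),\qquad \cN(m+1,n+1)\ge\cN(m,n).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:crit} holds blockwise. Split $K$ into four blocks according to the two summands. The form \eqref{eq:hess} is unchanged if both off-diagonal blocks change sign, so it does not couple them to the diagonal blocks. On the diagonal blocks it is the sum of the two given positive definite forms. On the off-diagonal blocks it is $(4t^2+O(t))\|K\|^2$. For \eqref{eq:mono} take $A''$ of size one.
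\qed\end{proof}

\begin{lemma}\label{lem:morse}
For almost every $A\in\R^{n\times n}$ all critical points of $f_A$ are nondegenerate.
\end{lemma}

\begin{proof}
Call a solution $(A,P)$ of \eqref{eq:crit} \emph{singular} if the derivative of the left hand side with respect to $A$ is not onto. By the parametric transversality theorem it suffices to show that the singular pairs form a semialgebraic set of dimension less than $n^2$.

Write $R=A_{21}$. At a singular pair there is a $K\ne0$ with
\[
 A_{22}K=KA_{11},\qquad KR^\top=0,\qquad R^\top K=0 .
\]
By \eqref{eq:crit}, $A_{11}$ induces an operator on $\R^m/\im R^\top$, and $A_{22}$ restricts to $\ker R^\top$. These two operators are intertwined by $K$, so they have a common eigenvalue.

Now fix $P$. The matrices $R$ of rank $r$ form a manifold of dimension $r(n-r)$. For each of them, \eqref{eq:crit} imposes $r(n-r)$ independent linear conditions on $(A_{11},A_{22})$ and leaves the two operators above arbitrary. A common eigenvalue is one further condition. Adding $m(n-m)$ parameters for $A_{12}$ and as many for $P$, we obtain at most $m^2+(n-m)^2-1+2m(n-m)=n^2-1$.
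\qed\end{proof}

\subsection{An upper bound}
The function $f_A$ depends on an orthonormal basis of the subspace only through $O(m^2)$ quadratic forms. We use the familiar principle that such problems have few critical points, cf.\ \cite{barvinok}. To obtain the exact exponent, the choice of basis has to be removed from the count.

\begin{theorem}\label{th:upper}
For $1\le m<n$ and every $A\in\R^{n\times n}$, the function $f_A$ has at most $(11n/m)^{m(m+1)}$ nondegenerate critical points on $\Gr_{m,n}$.
\end{theorem}

\begin{proof}
We have $f_A(P)=\tr(TP)-\|PAP\|^2$ with $T=A^\top A$. Any finite set of nondegenerate critical points persists under small independent perturbations of $A$ and of $T\in\Sym_n$. We may therefore assume that $A+A^\top$ has distinct eigenvalues. The $P$ for which the compression of $A+A^\top$ to $\im P$ has a multiple eigenvalue then form an algebraic set of dimension less than $m(n-m)$. For each $P$, the matrices $T$ that make $P$ critical form an affine space of codimension $m(n-m)$. After perturbing $T$, no critical point lies in that algebraic set.

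For $Y\in\R^{n\times m}$, $M\in\R^{m\times m}$ and $\Lambda\in\Sym_m$ put
\[
 \mathcal L=\tr(Y^\top TY)-2\langle M,Y^\top AY\rangle+\|M\|^2-\langle\Lambda,Y^\top Y-I\rangle .
\]
This function is invariant under $(Y,M,\Lambda)\mapsto(Y\Theta,\Theta^\top M\Theta,\Theta^\top\Lambda\Theta)$, $\Theta\in\OO_m$. Minimizing over $M$ gives $M=Y^\top AY$ and leaves the Lagrange function of our problem on the Stiefel manifold. Each nondegenerate critical point $P$ thus yields an orbit of critical points of $\mathcal L$, whose tangent space is the whole kernel of the Hessian.

The orbit meets the linear subspace on which $M+M^\top$ is diagonal. As the diagonal entries are distinct, this subspace is a complement to the tangent space of the orbit. Hence the restriction of $\mathcal L$ to the subspace has a nondegenerate critical point with $YY^\top=P$.

The restriction depends on the $mn$ entries of $Y$ and on $p=m(m+1)$ further variables. Its partial derivatives with respect to these two groups have bidegrees at most $(1,1)$ and $(2,1)$, respectively. By the multihomogeneous B\'ezout theorem \cite{ms}, the number of their nonsingular common zeros is at most the coefficient of $s^{mn}t^p$ in $(s+t)^{mn}(2s+t)^p$. This is at most
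\[
 2^p\binom{mn+p}{p}\le\Big(\frac{2\mathrm e\,(n+m+1)}{m+1}\Big)^p\le\Big(\frac{11n}{m}\Big)^p .
\]
\qed\end{proof}

\section{Local minima from transfer functions}\label{sec:transfer}
Our examples arise from several successive limits. By Lemma~\ref{lem:morse}, nondegeneracy can be restored at the very end, so we only need a notion of local minimum that survives uniform convergence.

\subsection{Wells}
Let $\Phi$ be a continuous function on a locally compact metric space. A nonempty closed set $Z$ is a \emph{valley} of $\Phi$ if $\Phi$ is constant on $Z$ and strictly larger on $V\setminus Z$, for some neighbourhood $V$ of $Z$. A compact valley is a \emph{well}. We write $w(\Phi)$ for the supremum of the number of pairwise disjoint wells.

Every point of a well is a local minimum. If the minimum of $\Phi$ over a compact set $V$ is not attained on $\partial V$, then the minimizers form a well. Part (a) of the next lemma is a standard singular perturbation argument, cf.\ \cite{ks}.

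\begin{lemma}\label{lem:well}
\begin{enumerate}
\item[(a)] Let $\Phi_\eps=\Phi_0+\eps\Phi_1+o(\eps)$ as $\eps\downarrow0$, uniformly on compact sets, all functions being continuous. Let $Z$ be a valley of $\Phi_0$ and $W$ a well of $\Phi_1|_Z$. Then any given neighbourhood of $W$ contains a well of $\Phi_\eps$ for small $\eps$. In particular, finitely many disjoint wells persist under locally uniform approximation.
\item[(b)] Let $\Phi$ be a continuous function on a bundle of affine spaces that is a strictly convex quadratic polynomial on each fibre, and let $\phi$ be its fibrewise minimum. Then $w(\Phi)=w(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V$ be a compact neighbourhood of $W$, so small that the defining inequalities of $Z$ and $W$ hold on it. Suppose that for a sequence $\eps\to0$ the minimum of $\Phi_\eps$ over $V$ is attained at points $v_\eps\in\partial V$. We may assume $v_\eps\to v\in\partial V$. For $z\in W$ we have $\Phi_\eps(v_\eps)\le\Phi_\eps(z)$. This gives $\Phi_0(v)\le\Phi_0(z)$, so $v\in Z$. Since $\Phi_0(v_\eps)\ge\Phi_0(z)$, it also gives $\Phi_1(v)\le\Phi_1(z)$. Thus $v\in W$, a contradiction. The last assertion is the case $\Phi_0=0$.

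(b) The fibrewise minimizers form a continuous section. The wells of $\Phi$ are exactly the images of the wells of $\phi$ under this section.
\qed\end{proof}

\subsection{Realization}
We call a real rational matrix function \emph{admissible} if its poles lie in $\R\cup\{\infty\}$. By $\deg$ we denote the McMillan degree, including the poles at infinity. We need the following facts, see \cite{kailath}.
\begin{itemize}
\item The degree is subadditive under sums and products, and invariant under transposition and M\"obius substitutions.
\item A column of polynomials of degree at most $d$ has McMillan degree at most $d$.
\item A strictly proper function of degree $\nu$ can be written as $C(xI-A_0)^{-1}B$ with real matrices, where $A_0$ has size $\nu$ and its eigenvalues are the poles.
\end{itemize}
An admissible $k\times k$ function $H$ is the limit for $\eps\to0$, locally uniformly off its poles, of
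\begin{equation}\label{eq:proper}
 \frac{1}{1+\eps x}\,H\Big(\frac{x}{1+\eps x}\Big).
\end{equation}
For small $\eps>0$ this function is admissible and strictly proper, of degree at most $k+\deg H$.

Let $G_1,\dots,G_m$ be continuous $k\times k$ matrix functions on open intervals $J_1,\dots,J_m$. For $\xi_i\in J_i$ and $u_i\in\R^k$ set
\begin{equation}\label{eq:Phi}
\begin{split}
 &U=[u_1,\dots,u_m],\qquad Y=[G_1(\xi_1)u_1,\dots,G_m(\xi_m)u_m],\\
 &\Phi=\tr\big(U^\top U(Y^\top Y)^{-1}\big)=\min\{\|\Delta\|^2\mid \Delta Y=U\}.
\end{split}
\end{equation}
The value of $\Phi$ does not depend on the scaling of the $u_i$. We regard $\Phi$ as a function on the open subset of $\prod_i(J_i\times\RP^{k-1})$ where $Y$ has rank $m$. If all $G_i$ are restrictions of one transfer function, $\Phi$ measures the smallest static feedback that places $m$ real eigenvalues with given input directions. For $m=1$ this point of view is that of spectral value sets \cite{hp}.

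\begin{theorem}\label{th:real}
Let $G_0$ be an admissible $k\times k$ function, and let $x_1,\dots,x_m$ be distinct real numbers that are not poles of $G_0$. For $i=1,\dots,m$ let $H_i$ be an admissible $k_i\times k_i$ function without poles in $J_i$, and let $B_i,C_i\in\R^{k\times k_i}$. Define $\Phi$ by \eqref{eq:Phi} with
\[
 G_i(\xi)=G_0(x_i)+C_iH_i(\xi)B_i^\top .
\]
Then $\cN(m,n)\ge w(\Phi)$ whenever $n\ge 3k+\deg G_0+\sum_{i=1}^m(k_i+\deg H_i)$.
\end{theorem}

\begin{proof}
Fix a finite number $N\ge1$ of disjoint wells of $\Phi$. We may shrink each $J_i$ to a bounded interval whose closure contains no pole of $H_i$. By Lemma~\ref{lem:well}(a), each of the approximations below retains $N$ disjoint wells.

\emph{Step 1: a single function.} By \eqref{eq:proper} we may take the $H_i$ strictly proper, at the cost of raising their degrees by $k_i$. Put
\[
 G(x)=G_0(x)+\sum_{i=1}^mC_iH_i\Big(\frac{x-x_i}{\delta}\Big)B_i^\top .
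\]
Then $G(x_i+\delta\xi)\to G_i(\xi)$ uniformly on $J_i$ as $\delta\to0$. Fix a small $\delta>0$ for which the intervals $I_i=x_i+\delta J_i$ are disjoint. From now on $\Phi_G$ denotes the function \eqref{eq:Phi} formed with the restrictions of $G$ to $I_1,\dots,I_m$. It has $N$ disjoint wells. Using \eqref{eq:proper} once more, we may assume $G(x)=C(xI-A_0)^{-1}B$, where $A_0$ has real spectrum and size
\[
 \nu\le k+\deg G_0+\textstyle\sum_i(k_i+\deg H_i),
\]
the degrees being those of the original functions.

\emph{Step 2: a resolvent.} Consider the matrix of size $\nu+2k$
\[
 A=\begin{bmatrix}-tI_k&t^2C&0\\0&A_0&t^2B\\0&0&-tI_k\end{bmatrix}.
\]
Its spectrum is real. The upper right block of $(xI-A)^{-1}$ is $t^4(x+t)^{-2}G(x)$, and the other blocks are $O(t)$. As $t\to\infty$, the function $t^{-2}(xI-A)^{-1}$ therefore tends to the function $\widehat G$ whose only nonzero block is $G$, in the upper right corner. Let $U'$ consist of the first $k+\nu$ rows of $U$, and evaluate $\Phi_G$ on the last $k$ rows. Then
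\[
 \Phi_{\widehat G}=\Phi_G+\tr\big(U'^\top U'(Y^\top Y)^{-1}\big).
\]
By Lemma~\ref{lem:well}(b), $\Phi_{\widehat G}$ has $N$ disjoint wells. A constant factor in $G$ only rescales $\Phi_G$. So $\Phi_{(xI-A)^{-1}}$ has $N$ disjoint wells for large $t$.

\emph{Step 3: the Gra{\ss}mannian.} For the resolvent we have $u_i=(\xi_iI-A)y_i$ with $\xi_i\in I_i$, where $y_i$ is the $i$th column of $Y$. Let $P$ be the projector onto $\im Y$, and let $M$ be the endomorphism of $\im P$ with $My_i=\xi_iy_i$. This identifies the domain of $\Phi_{(xI-A)^{-1}}$ homeomorphically with an open subset of the vector bundle of all pairs $(P,M)$, namely the set where $M$ has one eigenvalue in each $I_i$. The minimizer in \eqref{eq:Phi} is $\Delta=MP-AP$, so
\[
 \Phi_{(xI-A)^{-1}}=f_A(P)+\|MP-PAP\|^2 .
\]
By Lemma~\ref{lem:well}(b), $f_A$ has $N$ disjoint wells.

Finally, a small perturbation of $A$ makes its eigenvalues real and distinct. This is an open condition, so by Lemma~\ref{lem:morse} we can also make all critical points nondegenerate. Hence $\cN(m,\nu+2k)\ge N$, and \eqref{eq:mono} gives the result.
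\qed\end{proof}

\section{Subspaces of fixed dimension}\label{sec:fixed}

\subsection{A staircase of eigenvalue plateaus}
A nonconstant eigenvalue branch of a function of degree $O(d)$ crosses a given level only $O(d)$ times. To obtain $d^2$ minima we let the smallest eigenvalue climb through $d$ nearly flat plateaus and oscillate $d$ times on each. All the oscillations are produced by one term of rank two, so their cost in degree is paid only once. For $z\in\R^d$ let $\ell(z)=z_1+\dots+z_d$.

\begin{lemma}\label{lem:stair}
For $d\ge1$ and $0<\eta<1$ there is a symmetric rational $d\times d$ function $T$ of degree at most $5d$, with poles only at $0$ and $\infty$, with the following property. The function $\tau(\xi,z)=z^\top T(\xi)z$ on $(0,\infty)\times S^{d-1}$ has $d^2$ disjoint wells, on all of which $|\tau|\le\eta$ and $|\ell(z)-1|\le\eta$.
\end{lemma}

\begin{proof}
Choose $1<\theta_1<\dots<\theta_d<2$ and put $p(\theta)=\prod_i(\theta^{-1}-\theta_i^{-1})^2$. This function has $d$ strict minima in $(1,2)$, and $0\le p\le1$ on $[1,\infty)$. For small $\eps>0$ define recursively
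\[
 L_1=1,\qquad \eps_j=\eps L_j^{-2d},\qquad L_{j+1}=\frac{dL_j}{\eps\,\eps_j^2}\qquad(j=1,\dots,d).
\]
Then $L_{j+1}>2L_j$. Let $b$ and $g(\xi)$ be the columns with entries $b_j=\eps_j$ and $g_j(\xi)=\eps_j\,p(\xi/L_j)$, and put
\[
 T(\xi)=\diag\Big(j+\frac{d\,\xi}{L_{j+1}}\Big)_{j=1}^d+g(\xi)b^\top+b\,g(\xi)^\top .
\]
The three terms have degrees at most $d$, $2d$ and $2d$. For $\xi\ge1$ we have $p(\xi/L_j)\le L_j^{2d}$, so all entries of $b$ and $g(\xi)$ lie in $[0,\eps]$.

Fix $j$ and let $\xi=L_j\theta$ with $1\le\theta\le2$. Then
\[
 T_{jj}=j+\eps_j^2\big(2p(\theta)+\eps\theta\big),\qquad |T_{jl}|\le2\eps\eps_j\quad(l\ne j).
\]
The $l$th entry of the diagonal term is at least $j+1$ for $l\neq j$. For $l<j$ this holds because $\xi\ge L_{l+1}$. The matrix $T'$ obtained by deleting row and column $j$ therefore has all eigenvalues at least $j+1-2d\eps^2$.

Let $r=(T_{lj})_{l\ne j}$. For small $\eps$ the least eigenvalue $\lambda\le T_{jj}$ of $T$ is simple, by interlacing, and
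\[
 \lambda=T_{jj}-r^\top(T'-\lambda I)^{-1}r=T_{jj}+O(\eps^2\eps_j^2).
\]
It has an eigenvector with $j$th entry $1$ and remaining entries $-(T'-\lambda I)^{-1}r=O(\eps^2)$. The implied constants depend only on $d$. Thus $\eps_j^{-2}(\lambda(L_j\theta)-j)\to2p(\theta)$ uniformly on $[1,2]$ as $\eps\to0$.

For small $\eps$ it follows that $\lambda$ has $d$ disjoint wells in each of the $d$ intervals $(L_j,2L_j)$. Lifting them by the unit eigenvector close to the $j$th coordinate vector gives $d^2$ disjoint wells of $\tau$, on which $|\ell-1|\le\eta$ and $|\tau|\le d+1$. It remains to multiply $T$ by $\eta/(d+1)$.
\qed\end{proof}

\subsection{Interactions between basis vectors}

\begin{proposition}\label{prop:pair}
Let $T_1,\dots,T_m$ be symmetric admissible $k\times k$ functions without poles in $(0,\infty)$. For $i<j$ let $E_{ij}^+,E_{ij}^-\in\R^{k\times k}$ be arbitrary. Define $F$ on $((0,\infty)\times\RP^{k-1})^m$ by
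\begin{equation}\label{eq:F}
 F=\sum_iv_i^\top T_i(\xi_i)v_i+\sum_{i<j}(v_i^\top E^+_{ij}v_j)(v_i^\top E^-_{ij}v_j),\qquad\|v_i\|=1 .
\end{equation}
Then $\cN(m,n)\ge w(F)$ whenever $n\ge4mk+\sum_i\deg T_i$.
\end{proposition}

\begin{proof}
Fix finitely many disjoint wells of $F$, and restrict the $\xi_i$ to a relatively compact open interval in $(0,\infty)$ that is large enough to contain them. For small $\eps$ there are matrices $B_i,C_i\in\R^{mk\times k}$ with
\[
 B_i^\top B_i=C_i^\top C_i=I,\qquad B_i^\top B_j=-\eps E^+_{ij},\qquad C_i^\top C_j=\eps E^-_{ij}\qquad(i<j),
\]
because the prescribed Gram matrices are positive definite. Let $H_i=I-\eps^2T_i$, which is invertible on the chosen interval. Form $\Phi$ with $G_i=C_iH_iB_i^\top$.

The domain of $\Phi$ is given by $B_i^\top u_i\ne0$ for all $i$. Scale $u_i$ so that $v_i=H_i(\xi_i)B_i^\top u_i$ is a unit vector. For fixed $\xi_i$ and $v_i$, the columns $y_i=C_iv_i$ are fixed and $U$ ranges over an affine space. On this space $\Phi$ is a strictly convex quadratic polynomial. Its minimum is the least value of $\|\Delta\|^2$ subject to
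\[
 B_i^\top\Delta y_i=\tilde v_i:=H_i(\xi_i)^{-1}v_i\qquad(i=1,\dots,m).
\]
This value is $\tilde v^\top\Gamma^{-1}\tilde v$, where the Gram matrix $\Gamma$ of the constraints has the blocks $(y_i^\top y_j)B_i^\top B_j$. These equal $I$ for $i=j$ and $-\eps^2(v_i^\top E^-_{ij}v_j)E^+_{ij}$ for $i<j$. Therefore
\[
 \tilde v^\top\Gamma^{-1}\tilde v=m+2\eps^2F+O(\eps^4)
\]
uniformly. The claim follows from Lemma~\ref{lem:well} and Theorem~\ref{th:real}, with $G_0=0$ of size $mk$.
\qed\end{proof}

\begin{theorem}\label{th:fixed}
For all $m,d\ge1$ and $n\ge36m^2d$ we have $\cN(m,n)\ge d^{m(m+1)}$. Moreover, $\cN(1,9d)\ge d^2$.
\end{theorem}

\begin{proof}
The wells of Lemma~\ref{lem:stair} lie in the hemisphere $\ell>0$, so they give disjoint wells over $\RP^{d-1}$. Proposition~\ref{prop:pair} with $m=1$ yields $\cN(1,9d)\ge d^2$. Hence there is a matrix $S$ of size $9d$ such that $\|Sa\|^2-(a^\top Sa)^2$ has at least $d^2$ strict local minima on the unit sphere. Now let $m\ge2$. We place a copy of this function on each pair $i<j$, and a copy of the staircase on each index $i$.

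\emph{The pairs.} For $a,b\in\R^{9d}$ put
\[
 h(a,b)=\|Sa\|^2-(a^\top Sb)^2+\kappa^2\big(\|a-b\|^2+(a^\top b-1)^2+3\big).
\]
The last term is minimal exactly on the sphere $a=b$, $\|a\|=1$. By Lemma~\ref{lem:well}(a) we can fix $\kappa$ so large that $h$ has $d^2$ disjoint wells. The factor of $\kappa^2$ equals $\|a\|^2+\|b\|^2+(a^\top b-2)^2$. With $Q=S^\top S+\kappa^2I$ and $E^\pm=\kappa I\pm S$ we thus have
\begin{equation}\label{eq:h}
 h(a,b)=a^\top Qa+\kappa^2\|b\|^2+(a^\top E^+b-2\kappa)(a^\top E^-b-2\kappa).
\end{equation}
Introduce variables $a_{ij}\in\R^{9d}$ for $i\ne j$. The function $\hat h=\sum_{i<j}h(a_{ij},a_{ji})$ has $d^{m(m-1)}$ disjoint wells. Choose disjoint compact neighbourhoods $V$ of them and $\sigma>0$ such that
\begin{equation}\label{eq:margin}
 \min_{\partial V}\hat h>\min_V\hat h+2\sigma\qquad\text{for each }V .
\end{equation}

\emph{The function $F$.} Let $T$ be given by Lemma~\ref{lem:stair}, with $\eta$ to be fixed below. Put $k=d+9d(m-1)$. Split $v_i\in\R^k$ into a part $v_{ii}\in\R^d$ and parts $v_{ij}\in\R^{9d}$, $j\ne i$. Let $T_i$ be block diagonal, acting as $T$ on $v_{ii}$, as $Q$ on $v_{ij}$ for $j>i$, and as $\kappa^2I$ on $v_{ij}$ for $j<i$. For $\delta>0$ define $E^\pm_{ij}$ by
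\[
 v_i^\top E^\pm_{ij}v_j=\delta^{-1}v_{ij}^\top E^\pm v_{ji}-2\kappa\delta\,\ell(v_{ii})\ell(v_{jj}).
\]
On the part of $\RP^{k-1}$ where $\ell(v_{ii})\ne0$ we use the coordinates
\[
 v_{ij}=\delta a_{ij}\quad(j\ne i),\qquad v_{ii}=(1-\delta^2\rho_i)^{1/2}z_i,\qquad \rho_i=\sum_{j\ne i}\|a_{ij}\|^2,
\]
with $z_i\in S^{d-1}$ and $\ell(z_i)>0$. In these coordinates \eqref{eq:F} becomes $F=F_0+\delta^2F_1+O(\delta^4)$, uniformly on compact sets, where $F_0=\sum_i\tau(\xi_i,z_i)$ and
\[
\begin{split}
 F_1={}&\sum_{i<j}\Big(a_{ij}^\top Qa_{ij}+\kappa^2\|a_{ji}\|^2+\prod_\pm\big(a_{ij}^\top E^\pm a_{ji}-2\kappa\,\ell(z_i)\ell(z_j)\big)\Big)\\
 &-\sum_i\rho_i\,\tau(\xi_i,z_i).
\end{split}
\]

\emph{Counting the wells.} Let $W$ be one of the $d^{2m}$ products of $m$ wells from Lemma~\ref{lem:stair}. The set $Z$ on which $(\xi_i,z_i)_i\in W$ and the $a_{ij}$ are arbitrary is a valley of $F_0$. By \eqref{eq:h}, $F_1$ reduces to $\hat h$ when $\tau=0$ and $\ell=1$. The sets $V$ and the number $\sigma$ do not depend on $T$. So we can fix $\eta$ so small that $|F_1-\hat h|<\sigma$ on every $W\times V$. By \eqref{eq:margin}, the minimizers of $F_1$ over $W\times V$ avoid $W\times\partial V$ and form a well of $F_1|_Z$.

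For small $\delta$, Lemma~\ref{lem:well}(a) now gives $w(F)\ge d^{2m}d^{m(m-1)}=d^{m(m+1)}$. Since $4mk+5md\le36m^2d$, Proposition~\ref{prop:pair} completes the proof.
\qed\end{proof}

\section{Subspaces of proportional dimension}\label{sec:large}
The preceding construction reserves separate coordinates for each pair of basis vectors, so it needs $n$ of order at least $m^2$. When $n$ is proportional to $m$, the basis vectors must share their coordinates. We arrange that they form an orthonormal frame, and then impose conditions on the frame that have many solutions.

\subsection{Orthogonal configurations as local minima}

\begin{proposition}\label{prop:frame}
Let $V_1,\dots,V_q$ be subspaces of $\R^k$, and let $m=r_1+\dots+r_q\le k$. Suppose that there are exactly $N<\infty$ tuples of mutually orthogonal subspaces $X_a\subset V_a$ with $\dim X_a=r_a$. Then $\cN(m,n)\ge N$ whenever $n\ge(q+7)k$.
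\end{proposition}

\begin{proof}
Let $S(x)$ be the symmetric matrix polynomial of degree less than $q$ for which $S(a)$ is the projector onto $V_a^\perp$, $a=1,\dots,q$. Assign to each $i\in\{1,\dots,m\}$ a label $a(i)$, using the label $a$ exactly $r_a$ times. Choose distinct positive numbers $x_i$ close to $a(i)$, and put $G_0(x)=xI-\eps S(x)$. Then $\deg G_0\le qk$.

\emph{Step 1: constant $G_i$.} Let $\Psi_\eps$ be the expression \eqref{eq:Phi} with $y_i=G_0(x_i)u_i$. We regard it as a function of $m$ independent lines $\R u_i$ alone. Write $\Psi_\eps=\Psi_0+\eps\Psi_1+O(\eps^2)$.

The value $\Psi_0$ is the squared norm of the endomorphism of $\im U$ with eigenvectors $u_i$ and distinct eigenvalues $1/x_i$. By Schur's inequality, $\Psi_0\ge\sum_ix_i^{-2}$. Equality holds if and only if this endomorphism is normal, that is, if the $u_i$ are mutually orthogonal. The set $Z$ of orthogonal tuples of lines is therefore a valley of $\Psi_0$, and it does not depend on the $x_i$. On $Z$, with $\|u_i\|=1$, we have $\Psi_\eps=\tr(Y^\top Y)^{-1}$ and hence
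\[
 \Psi_1=2\sum_ix_i^{-3}\,u_i^\top S(x_i)u_i .
\]
As $x_i\to a(i)$, this converges uniformly on $Z$ to a nonnegative function that vanishes exactly when $u_i\in V_{a(i)}$ for all $i$. Its zero set is a disjoint union of $N$ nonempty compact sets, one for each tuple $(X_a)$, and each of them is a well. By Lemma~\ref{lem:well}(a) we can fix first the $x_i$ and then $\eps$ so that $\Psi_\eps$ has $N$ disjoint wells.

\emph{Step 2: confining the $\xi_i$.} Theorem~\ref{th:real} needs wells in the variables $\xi_i$ as well. We introduce these variables one at a time, replacing $G_0(x_i)$ by
\[
 G_i(\xi_i)=G_0(x_i)+\eps_i(\xi_i-\xi_i^3)\,c_ib_i^\top,\qquad b_i,c_i\in\R^k .
\]
Suppose that the function obtained after $i-1$ replacements has $N$ disjoint wells on which $U$ has rank $m$. Pick one point in each. The gradient of $\tr(U^\top U(Y^\top Y)^{-1})$ with respect to $Y$ is
\[
 -2Y(Y^\top Y)^{-1}U^\top U(Y^\top Y)^{-1}.
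\]
It has rank $m$, so its $i$th column is nonzero. Choose $c_i$ not orthogonal to this column, and $b_i$ not orthogonal to $u_i$, at all $N$ points.

Let $V$ be a small compact neighbourhood of one of the wells, and let $\alpha$ be the value on that well. On $V\times\{\pm1\}$ the new function agrees with the old one and is at least $\alpha$. For small $\eps_i>0$ it exceeds $\alpha$ on $\partial V\times[-1,1]$. At the chosen point it is less than $\alpha$ for one of the values $\xi_i=\pm\frac12$, because its first order term in $\eps_i$ is nonzero and odd in $\xi_i$. Thus $V\times[-1,1]$ contains a well, on which $U$ still has rank $m$.

After $m$ replacements, Theorem~\ref{th:real} applies with $k_i=1$ and $\deg H_i=3$. It requires only $n\ge3k+qk+4m$.
\qed\end{proof}

\subsection{Counting real configurations}
We bound the number of configurations from below by an Euler number. For real Gra{\ss}mannians of even type, such numbers reduce to complex intersection numbers of half the size. This method is known in real enumerative geometry, see Finashin and Kharlamov \cite{fk} and Feh\'er and Matszangosz \cite{fm}.

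\begin{proposition}\label{prop:euler}
Let $s\ge2$, $m=56(2s+1)$, $k=15m$ and $q=56$. There are subspaces $V_a\subset\R^k$ and dimensions $r_a$ as in Proposition~\ref{prop:frame} with $2^{m^2/224}\le N<\infty$.
\end{proposition}

\begin{proof}
Divide the indices into $28$ left and $28$ right ones. Put
\[
 (s_a,e_a)=(s,\,14(s+1))\ \text{ for left }a,\qquad (s_a,e_a)=(s+1,\,14s)\ \text{ for right }a .
\]
Let $r_a=2s_a$ and $V_a=\R^{2(s_a+e_a)}$. Then $\sum r_a=m$ and $\sum\dim V_a=k$. Let $\mathcal X$ be the product of the Gra{\ss}mannians of $r_a$-planes in $V_a$, with tautological bundles $\mathcal S_a$, and let
\[
 \mathcal E=\bigoplus_{a\text{ left},\ b\text{ right}}\mathcal S_a^*\otimes\mathcal S_b^* .
\]
The rank of $\mathcal E$ and the dimension of $\mathcal X$ both equal $4\cdot28^2s(s+1)$.

A family of bilinear forms $\beta_{ab}$ on $V_a\times V_b$ defines a section of $\mathcal E$, and these sections span every fibre. A generic family therefore gives a section transverse to the zero section. After scaling the $\beta_{ab}$ down, there is an inner product on $\bigoplus V_a\cong\R^k$ with identity diagonal blocks, with the blocks $\beta_{ab}$ between left and right indices, and with zero blocks otherwise. The mutually orthogonal tuples for this inner product are exactly the zeros of the section. In particular $N$ is finite.

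\emph{Reduction to a complex count.} The tensor product of two real vector spaces of even dimension has a canonical orientation. So $\mathcal E$ and $T\mathcal X=\bigoplus\mathcal S_a^*\otimes\mathcal S_a^\perp$ are oriented, and $N\ge|\int_{\mathcal X}e(\mathcal E)|$.

Let a torus rotate the coordinate planes of the $V_a$ with independent weights $t_{ai}$. Its fixed points on $\mathcal X$ are sums of coordinate planes, indexed by subsets $I_a\subset\{1,\dots,s_a+e_a\}$ of size $s_a$. The tensor product of two planes with weights $t,t'$ is a sum of two planes with weights $t+t'$ and $t-t'$. The localization formula \cite{ab} thus gives
\[
 \int_{\mathcal X}e(\mathcal E)=\pm\sum_{(I_a)}\frac{\prod_{a\text{ left},\,b\text{ right}}\ \prod_{i\in I_a,\,j\in I_b}(t_{ai}^2-t_{bj}^2)}{\prod_a\prod_{i\in I_a,\,j\notin I_a}(t_{ai}^2-t_{aj}^2)} .
\]
The sign is common to all terms, because the comparison with the canonical orientations depends only on the ranks. Take $t_{ai}^2$ as new variables for left $a$, and $-t_{bj}^2$ for right $b$. Up to sign, the sum becomes the localization formula for
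\[
 N_\C=\int\ \prod_{a\text{ left},\ b\text{ right}}c_{\mathrm{top}}(\mathcal S_a^*\otimes\mathcal S_b^*)
\]
on the product of the complex Gra{\ss}mannians of $s_a$-planes in $\C^{s_a+e_a}$. Hence $N\ge N_\C$.

\emph{The complex count.} We use standard facts on Schur polynomials $\mathsf s_\lambda$ and Schubert classes \cite{fulton,macdonald}. In terms of Chern roots, the dual Cauchy identity expands each factor as
\[
 \prod_{i\le s,\ j\le s+1}(x_i+y_j)=\sum_\lambda\mathsf s_\lambda(x)\,\mathsf s_{\tilde\lambda}(y).
\]
Here $\lambda$ runs over the partitions in the $s\times(s+1)$ rectangle, and $\tilde\lambda$ is the conjugate of the complement of $\lambda$. Products of Schubert classes have nonnegative integrals. We may therefore keep in each factor only the term $\lambda=\mu:=(s,s-1,\dots,1)$, for which $\tilde\mu=\mu$. This gives
\[
 N_\C\ge(D_sD_{s+1})^{28},
\]
where $D_{s_a}$ is the coefficient of the rectangular Schur polynomial $(z_1\cdots z_{s_a})^{e_a}$ in the Schur expansion of $\mathsf s_\mu(z_1,\dots,z_{s_a})^{28}$.

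In $s+1$ variables $\mathsf s_\mu=\prod_{i<j}(z_i+z_j)$, and in $s$ variables $\mathsf s_\mu=z_1\cdots z_s\prod_{i<j}(z_i+z_j)$. On the unit circle, $(z_i+z_j)^2=z_iz_j|z_i+z_j|^2$. The orthogonality of the characters of the unitary group now gives, for $t=s$ and $t=s+1$,
\[
 D_t=\int_{\U_t}\ \prod_{i<j}|z_i+z_j|^{28},
\]
where the $z_i$ are the eigenvalues and the Haar measure has total mass one.

A subset of $\U_t$ whose points are at least $\frac12$ apart in the spectral norm has at most $5^{2t^2}$ elements, by comparing volumes of balls in $\C^{t\times t}$. The balls of radius $\frac12$ around a maximal such set cover $\U_t$. So the ball of radius $\frac12$ around the identity has measure at least $25^{-t^2}$. On this ball $\operatorname{Re}z_i\ge\frac78$, whence $|z_i+z_j|\ge\frac74$. Since $t\ge2$ and $(7/4)^7>50$,
\[
 D_t\ge25^{-t^2}(7/4)^{14t(t-1)}\ge25^{-t^2}(7/4)^{7t^2}\ge2^{t^2}.
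\]
Thus $\log_2N\ge28\big(s^2+(s+1)^2\big)\ge14(2s+1)^2=m^2/224$.
\qed\end{proof}

\begin{theorem}\label{th:large}
There is an absolute constant $c>0$ such that $\cN(m,n)\ge2^{cm^2}$ for $1\le m\le n/2$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:frame} and~\ref{prop:euler} give $\cN(m_0,945m_0)\ge2^{m_0^2/224}$ for all $m_0=56(2s+1)$ with $s\ge2$. If $m$ is large, there is such an $m_0$ with $m/1000\le m_0\le m/945$. Then $m_0\le m$ and $944m_0\le n-m$, so \eqref{eq:mono} yields $\cN(m,n)\ge\cN(m_0,945m_0)$. For the finitely many remaining $m$ we use $\cN(m,n)\ge\binom nm\ge2$ and decrease $c$.
\qed\end{proof}

Theorems~\ref{th:upper}, \ref{th:fixed} and~\ref{th:large} together prove \eqref{eq:main}.

\section{Consequences for Newton's method}\label{sec:newton}

\subsection{The Gra{\ss}mannian case}
Let $\mu_P$ and $\nu_P$ be locally smooth families of parametrizations of $\Gr_{m,n}$, centred at $P$ and with equal derivatives at the origin. The associated algorithm computes one Euclidean Newton step for $f_A\circ\mu_P$ from the origin and maps the result back by $\nu_P$. By \cite[Theorem~4.1]{hht} it converges locally quadratically to each nondegenerate critical point. Algorithm~3 of \cite{hht} is the case of normal coordinates and $QR$-coordinates.

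\begin{corollary}\label{cor:newton}
Let $n\ge3$ and $1\le m\le n/2$. There is a nonempty open set of matrices $A\in\R^{n\times n}$ with distinct real eigenvalues for which $f_A$ has at least $\cN(m,n)-\binom nm>0$ nondegenerate spurious minima. For every pair $\mu,\nu$ as above, the Newton algorithm converges to each of them from a neighbourhood. The number $\cN(m,n)-\binom nm$ is $\Theta(n^{m(m+1)})$ for fixed $m$, and $2^{\Theta(n^2)}$ for $m=\lfloor n/2\rfloor$.
\end{corollary}

\begin{proof}
Nondegenerate minima and distinct real eigenvalues persist under small perturbations of $A$, and exactly $\binom nm$ of the minima are zeros. Positivity follows from Example~\ref{ex} and Lemma~\ref{lem:sum}. The growth rates follow from \eqref{eq:main}.
\qed\end{proof}

\subsection{The Lagrange Gra{\ss}mannian case}
Algebraic Riccati equations lead to invariant subspaces of a Hamiltonian matrix in the Lagrange Gra{\ss}mannian $\LG_n\subset\Gr_{n,2n}$. A Hamiltonian matrix with $2n$ distinct real eigenvalues has exactly $2^n$ invariant Lagrangian subspaces.

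\begin{corollary}
The largest number of nondegenerate local minima of $f_H|_{\LG_n}$, over all Hamiltonian $H\in\R^{2n\times2n}$ with distinct real eigenvalues, is $2^{\Theta(n^2)}$.
\end{corollary}

\begin{proof}
Let $A$ attain $\cN(\lfloor n/2\rfloor,n)$ and put $H=(A+tI)\oplus(-A^\top-tI)$. This matrix is Hamiltonian, with distinct real eigenvalues for large $t$. Let $P$ be a nondegenerate local minimum of $f_A$. Since $f_{-A^\top}(I-P)=f_A(P)$ identically, Lemma~\ref{lem:sum} shows that $P\oplus(I-P)$ is a nondegenerate local minimum of $f_H$ on $\Gr_{n,2n}$ for large $t$. It lies in $\LG_n$, so it is also one for the restriction. Theorem~\ref{th:large} gives the lower bound.

The tangent projection of $\LG_n$ is a polynomial of bounded degree in $P$ \cite[Section~3]{hht}. The critical set of $f_H|_{\LG_n}$ is therefore defined in $\Sym_{2n}$ by equations of bounded degree. By Milnor's bound \cite{milnor} it has $2^{O(n^2)}$ connected components.
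\qed\end{proof}

\section{Conclusions}
Local convergence of Newton's method for the invariant subspace function cannot be improved to convergence to an invariant subspace from almost every starting point. This holds for every pair of parametrizations, even when all eigenvalues are real and simple. In the worst case the spurious minima outnumber the solutions by a factor of order $n^{m^2}$ for fixed $m$, and by a factor $2^{\Theta(n^2)}$ in the middle dimension.

Two questions remain open. First, \eqref{eq:main} determines $\log\cN(m,n)$ up to a constant factor when $n=O(m)$, and when $n\ge m^{2+\eps}$ for a fixed $\eps>0$. In between, it leaves a factor of at most $O(\log m)$. Second, the constructions use strongly nonnormal matrices and widely separated scales. They give no lower bound on the depth of the minima or the size of their basins, and they say nothing about typical matrices.

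\end{document}
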